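# Sharp Infinite-Horizon Safety Guarantees for Second-Order Stochastic Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic control barrier function (SCBF) $h$ of relative degree $r$ restricts the input through the inequality $\mathcal A^rh\ge0$, where $\mathcal A$ is the generator. We ask how much infinite-horizon safety this inequality provides when $\mathcal A^{r-1}h\le c$ and the noise acting on $h,\dots,\mathcal A^{r-2}h$ has bounded intensity. For closed loops that exist and meet these conditions until they leave the safe set, we prove a closed-form lower bound for every $r$. For $r=2$ and noise intensity at most $s$, we determine the worst-case safety probability from all states with $h>0$ and $0<\mathcal Ah<c$. It is a Legendre transform of the area function of a two-dimensional Ricci flow. It is positive if and only if $h>s^2(1/\mathcal Ah-1/c)$, and the closed-form bound is within a factor of two of it. We also find the best bound of the product form $(\mathcal Ah/c)\,\psi(2h\mathcal Ah/s^2)$, given any nonpositive lower bound on the correlation between the noises of $h$ and $\mathcal Ah$.

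## I. INTRODUCTION

Control barrier functions turn a safety requirement into an affine constraint on the input [1]. When the input does not appear in the first derivative of the barrier, one differentiates until it does [16]. Under Brownian noise, the question becomes what probability of safety such a constraint certifies.

For relative degree one, supermartingale arguments give infinite-horizon bounds [6], [8], [9] and finite-horizon bounds [2], [10]. Necessary and sufficient finite-horizon certificates are known for a given uniformly elliptic system [17]. Reciprocal barriers give almost-sure safety [4] and have high-order versions [11], but they generally need unbounded inputs. The almost-sure claim made in [4] for zeroing barriers was refuted in [12].

Wang, Meng, Smith and Liu [14] proposed the milder constraint $\mathcal A^rh\ge0$; see also [15]. With $b_j=\mathcal A^jh$, $c_j=\sup b_j$ and an initial state $\xi$ at which every $b_j$ is positive, they state the estimate

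$$\mathbb P[h(X_t)>0\text{ for all }t\ge0]\ \ge\ \prod_{j=0}^{r-1}\frac{b_j(\xi)}{c_j}.\tag{1}$$

We show in Section III-A that, for $r\ge2$, the constants $c_j$ cannot all be finite if the constraint holds for all time. The right side of (1) is then zero. To our knowledge, no other infinite-horizon guarantee has been derived from this constraint.

### A. Contributions

We keep the upper bound on the last function $b_{r-1}$, replace the other upper bounds by bounds on the noise, and ask for the best guarantee that follows. The main contributions are as follows.

- For every relative degree we give a closed-form infinite-horizon bound (Theorem III.2).
- For relative degree two we compute the worst-case safety probability exactly (Theorem III.5). It vanishes on an explicit region in which both $b_0$ and $b_1$ are positive.
- For relative degree two we keep the factor $b_1/c_1$ of (1) and find the largest function of $b_0b_1/s^2$ that can replace $b_0/c_0$ (Theorem III.7). It is positive everywhere when the noise correlation is bounded away from $-1$.

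Taking a Legendre transform in a martingale state variable is familiar from stochastic target problems [3]. Here it leads to the logarithmic diffusion equation, which also appears in a different martingale control problem [5]. Ricci flows that contract a cusp, as ours does, were constructed on closed surfaces by Topping [13].

### Notation

We write $a^+=\max(a,0)$, $a\wedge b=\min(a,b)$ and $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$. Gradients are row vectors, and subscripts $x,p$ denote partial derivatives.

## II. PRELIMINARY AND PROBLEM DEFINITION

### A. System Description

On an open set $\mathcal X\subseteq\mathbb R^n$, consider

$$dX_t=(f(X_t)+g(X_t)u_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=\xi.$$

Here $f,g,\sigma$ are smooth, $W$ is a standard vector Brownian motion, and $u$ is progressively measurable with values in a compact set. Let $h$ be smooth with $h(\xi)>0$, and put $\tau=\inf\{t:h(X_t)=0\}$.

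A *closed loop* consists of these data and a solution that exists in $\mathcal X$ at all finite times $t\le\tau$. Its *safety probability* is $\mathbb P[\tau=\infty]$.

### B. High-order SCBFs

The generator is $\mathcal A\varphi=\nabla\varphi\,(f+gu)+\frac12\operatorname{tr}(\sigma^T\nabla^2\varphi\,\sigma)$. Put $b_0=h$, $b_{j+1}=\mathcal Ab_j$ and $\sigma_j=\nabla b_j\,\sigma$. We say that $h$ has relative degree $r\ge2$ if $\nabla b_j\,g\equiv0$ for $j\le r-2$ and $\nabla b_{r-1}\,g\not\equiv0$. Along a solution,

$$db_j=b_{j+1}\,dt+\sigma_j\,dW,\qquad 0\le j\le r-1,$$

and only $b_r=\mathcal A^rh$ depends on the input.

**Definition II.1 (Admissible closed loop).** Fix $c>0$ and $s_0,\dots,s_{r-2}\ge0$. A closed loop of relative degree $r$ is *admissible* if, before time $\tau$,

$$\mathcal A^rh\ge0,\qquad b_{r-1}\le c,\qquad|\sigma_j|\le s_j\quad(j\le r-2).$$

For $r=2$ and $\rho\in[0,1]$, it is *$\rho$-admissible* if also $\sigma_0\cdot\sigma_1\ge-\rho|\sigma_0||\sigma_1|$ before $\tau$. The choice $\rho=1$ adds no restriction.

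### C. Problem Definition

For $r=2$ and $s=s_0>0$, introduce

$$x=\frac{2c\,b_0}{s^2},\qquad v=\frac{b_1}{c},\qquad z=xv=\frac{2b_0b_1}{s^2}.$$

Multiplying $h$ by $2c/s^2$ and time by $2c^2/s^2$ reduces the problem to $c=1$, $s^2=2$. In these units an admissible loop satisfies

$$dx=v\,dt+\sigma_0\,dW,\qquad dv=\mu\,dt+\sigma_1\,dW,\tag{2}$$

with $\mu\ge0$, $v\le1$ and $|\sigma_0|^2\le2$.

**Problem II.2.** For $x>0$ and $0<v<1$, find the infimum $P_\rho(x,v)$ of the safety probability over all $\rho$-admissible closed loops, of any dimension, with initial values $(x,v)$.

## III. WORST-CASE SAFETY VIA BARRIER FUNCTIONS

### A. The Product Estimate

We first explain why the hypotheses behind (1) must be changed.

**Proposition III.1.** *Let $r\ge2$ and $b_{r-1}(\xi)>0$. If the solution exists and satisfies $\mathcal A^rh\ge0$ for all $t\ge0$, then $c_{r-2}$ and $c_{r-1}$ are not both finite.*

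*Proof.* Suppose $c_{r-1}<\infty$. Then $c_{r-1}-b_{r-1}(X_t)$ is a nonnegative local supermartingale. So $b_{r-1}(X_t)$ has a limit $\beta$, and $\mathbb E\beta\ge b_{r-1}(\xi)>0$ by Fatou's lemma. On $\{\beta>0\}$ we have $\int_0^tb_{r-1}\to\infty$. A continuous local martingale is a time-changed Brownian motion and cannot tend to $-\infty$. Hence $b_{r-2}(X_t)$ is unbounded above on this event. ∎

### B. A Motivating Example

One might expect positive values of $h$ and $\mathcal Ah$ to give some chance of staying safe. Consider, on $\{y>-2\}$,

$$dy=\frac{2}{y+2}\,dt+\sqrt2\,dW,\qquad\dot k=e^{-\eta},\qquad\dot\eta=u,\qquad h=y-k,$$

with $y_0>k_0>0$. The process $y+2$ is a rescaled three-dimensional Bessel process, so its reciprocal has zero drift. Before $\tau$,

$$\mathcal Ah=\frac2{y+2}-e^{-\eta}<1,\qquad\mathcal A^2h=e^{-\eta}u.$$

The minimum-norm input $u=0$ is therefore admissible. Under it $k_t=k_0+e^{-\eta_0}t$, whereas Itô's formula gives $\mathbb E(y_{t\wedge\tau}+2)^2\le(y_0+2)^2+6t$. Hence $\mathbb P[\tau>t]=O(1/t)$, and the loop fails almost surely.

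Every initial pair with $v<2/(x+2)$ arises in this way. We will see that this example finds the exact threshold.

### C. A Bound for Every Relative Degree

Subtracting shifted reciprocal barriers from $b_{r-1}$ gives a function to which the classical first-order argument [6] applies.

**Theorem III.2.** *Let $a_{r-1}=c$, and let $a_0,\dots,a_{r-2}>0$ satisfy $a_ja_{j+1}\ge s_j^2$. Define*

$$B=\frac{b_{r-1}}c-\sum_{j=0}^{r-2}\frac{a_j}{a_j+b_j}.$$

*For an admissible closed loop with $b_0(\xi),\dots,b_{r-1}(\xi)>0$, all of $b_0,\dots,b_{r-1}$ remain positive forever with probability at least $B(\xi)$.*

*Proof.* Assume $B(\xi)>0$, and let $\tau'\le\tau$ be the first time at which one of $B,b_0,\dots,b_{r-1}$ vanishes. Put $y_j=a_j/(a_j+b_j)$. Before $\tau'$,

$$-\mathcal Ay_j=\frac{a_j}{(a_j+b_j)^2}\Big(b_{j+1}-\frac{|\sigma_j|^2}{a_j+b_j}\Big)\ge\frac{a_j}{(a_j+b_j)^2}\,(b_{j+1}-a_{j+1}y_j).$$

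For $j=r-2$, the last factor is positive because $B>0$. For $j<r-2$, the inequalities $B>0$ and $b_{r-1}\le c$ give

$$y_j<1-y_{j+1}\le b_{j+1}/a_{j+1},$$

so it is again positive. Thus $\mathcal AB\ge0$, and $B(X_{t\wedge\tau'})$ is a submartingale with values in $[0,1]$.

If some $b_j$ vanishes at $\tau'$, then $B\le0$ there. So $B(X_{\tau'})=0$ on $\{\tau'<\infty\}$, and $B(\xi)\le\mathbb P[\tau'>t]$ for every $t$. ∎

### D. The Exact Value for Relative Degree Two

We need two lemmas. The first constructs the certificate, and the second turns an auxiliary diffusion into an unsafe closed loop.

**Lemma III.3.** *There is a unique smooth function $G$ on $[0,\infty)\times(0,\infty)$ with $G_x>0$ such that*

$$G_p=1+\frac{G_{xx}}{G_x},\qquad G(0,p)=0,\tag{3}$$

$$G=\frac{px}{x+2}\quad(p\le1),\qquad\frac{x}{x+2}\le G\le1\quad(p\ge1).\tag{4}$$

*Put $w=G_x$ and $V=1-G_p=-w_x/w$. Then:*

*(i) $0<V<1$ for $x>0$, $V_p\ge0$, and $V(x,p)\to1$ as $p\to\infty$;*

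*(ii) $wV_p=V_{xx}+VV_x$;*

*(iii) $w\le1$ and $G\le\min\{px/(x+2),\,1-e^{-x}\}$.*

*Proof.* We use the following classical facts [7, Chs. IV and V] about the equation $\ell_p=e^{-\ell}\ell_{xx}$ on a bounded interval.

- For smooth Neumann data and smooth initial data, compatible to all orders, a smooth solution exists. It continues as long as $\ell$ and $\ell_x$ stay bounded.
- If $\ell_x(0,\cdot)=-1$, then bounds for $\ell,\ell_x$ on $[0,K+1]\times[p_1/2,p_2]$ bound every derivative of $\ell$ on $[0,K]\times[p_1,p_2]$.

*Approximation.* For $L\ge2$, choose a smooth nondecreasing $\beta_L$ that equals $2/(L+2)$ for $p\le1$ and equals $1$ for $p\ge1+1/L$. On $[0,L]$ consider

$$\ell_p=e^{-\ell}\ell_{xx},\qquad\ell_x(0,p)=-1,\qquad\ell_x(L,p)=-\beta_L(p).$$

The function $\ell=\log\big(2p/(x+2)^2\big)$ is a solution for $p\le1$. Continue it smoothly past $p=1$, and put $w=e^\ell$, $V=-\ell_x$ and $G=\int_0^xw$.

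Differentiating in $x$ gives (ii), so $0\le V\le1$ by the maximum principle. Since $w_p=-V_x$, the function $Q=V_p$ solves

$$wQ_p=Q_{xx}+VQ_x+2V_xQ.$$

It vanishes at $p=1$ and at $x=0$, and equals $\beta_L'\ge0$ at $x=L$. Hence $Q\ge0$.

Integrating $w_p=-V_x$ gives $G_p=1-V\ge0$, which is (3). For $p\ge1$ it follows that

$$\frac x{x+2}\le G(x,p)\le G(L,p)\le\frac L{L+2}+\frac1L\le1.$$

From $0\le V\le1$ we have $w(0,p)e^{-x}\le w\le w(0,p)$. Together with $1/3\le G(1,p)\le1$, this gives $e^{-x}/3\le w\le2$ for $p\ge1$.

*Passage to the limit.* These bounds on $\ell$ and $\ell_x$ do not depend on $L$. The solutions therefore exist for all $p$, and a subsequence converges locally, with all derivatives, as $L\to\infty$. The limit satisfies (3), (4), (ii), $w>0$, $V\le1$ and $V_p\ge0$.

Monotonicity gives $V\ge2/(x+2)>0$, and hence $G\le px/(x+2)$. The strong maximum principle gives $V<1$ for $x>0$. Since $\int_1^\infty(1-V)\,dp\le1$, we get $V\to1$. Finally, $V\le1$ implies

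$$1-G(x,p)\ge\int_x^\infty w(y,p)\,dy\ge w(x,p).$$

Thus $G_x\le1-G$, which proves the rest of (iii).

*Uniqueness.* Let $\tilde G$ be another solution and let $\varepsilon>0$. By (4), a positive supremum of $G-\tilde G-\varepsilon(p-1)$ over $[0,\infty)\times[1,p_2]$ would be attained at a point with $x>0$ and $p>1$. There $G_x=\tilde G_x$, $G_{xx}\le\tilde G_{xx}$ and $G_p\ge\tilde G_p+\varepsilon$, contradicting (3). So $G\le\tilde G$, and equality follows by symmetry. ∎

**Lemma III.4.** *Let $Y$ solve an autonomous SDE with smooth coefficients on an open set, from a deterministic point and up to its lifetime $\zeta$. Let $y>0$ be a coordinate of $Y$, and let $\nu\in(0,1)$ be a smooth function of $Y$. Suppose that*

$$dy=\nu\,dt+\sqrt2\,dW^1,\qquad d\nu=\nu(1-\nu)\,\Gamma(Y)\,dW,$$

*where the row vector $\Gamma$ is smooth and $\Gamma_1\ge-\rho|\Gamma|$. Suppose also that $y_t\to0$ as $t\uparrow\zeta$ on $\{\zeta<\infty\}$. Then:*

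*(a) $P_\rho(x,v)\le\mathbb E[\nu_T;T<\zeta]$ whenever $T>0$, $0<x<y_0$ and $0<v<\nu_0$;*

*(b) $\mathbb E[(y_T+2)^{-1};T<\zeta]\to0$ as $T\to\infty$.*

*Proof.* (a) Put $\delta=(y_0-x)/2$. Take a smooth function $\chi(t)\in[0,1]$ that equals $1$ for $t\le T$ and $0$ for $t\ge T+\delta$. Multiply the drift of $Y$ by $\chi^2$ and its diffusion matrix by $\chi$. This deterministic time change leaves $Y$ unchanged until $T$ and freezes it after $T+\delta$.

Adjoin the clock $t$ and three further states $h$, $m\in(0,1)$ and $\eta$, with

$$dh=(m-e^{-\eta})\,dt+\sqrt2\,\chi\,dW^1,\qquad d\eta=u\,dt,$$

$$dm=m(1-m)\big[\chi\,\Gamma(Y)\,dW+(1-\chi)\,dW'\big].$$

Here $W'$ is an independent Brownian motion. Start from $h_0=x$, $m_0=\nu_0$ and $e^{-\eta_0}=\nu_0-v$, and apply $u=0$.

By pathwise uniqueness, $m=\nu$ before $T\wedge\zeta$. So $y-h$ increases until $T$, and afterwards it decreases at rate at most $1$. Hence $y\ge h+\delta$ until $T+\delta$, and $Y$ cannot die at or before $\tau$. The process $m$ stays in $(0,1)$, because $\log(m/(1-m))$ has locally bounded coefficients.

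We have thus defined a closed loop, with $b_1=m-e^{-\eta}<1$ and $\mathcal A^2h=e^{-\eta}u$. It has relative degree two, starts from $(x,v)$, and is $\rho$-admissible.

The bounded martingale $m_{t\wedge\tau}$ has a limit $m_\tau$. On $\{\tau=\infty\}$ this limit is $0$ or $1$, since the quadratic variation is finite. It cannot be $0$, because $\dot h=m-e^{-\eta_0}$ after $T+\delta$. Therefore

$$\mathbb P[\tau=\infty]\le\mathbb E[m_\tau;\tau>T]=\mathbb E[m_T;\tau>T]\le\mathbb E[\nu_T;T<\zeta].$$

(b) Fix $K$. If $T<\zeta$, $y_T\le K$ and $\sqrt2(W^1_{T+1}-W^1_T)<-K-1$, then $\zeta\le T+1$. By independence of the increment,

$$\mathbb P[y_T\le K,\ T<\zeta]\le C_K\,\mathbb P[T<\zeta\le T+1]\to0.$$

Since $K$ is arbitrary, (b) follows. ∎

**Theorem III.5.** *For $x>0$ and $0<v<1$,*

$$P_1(x,v)=\sup_{p>0}\,\{G(x,p)-p(1-v)\}.\tag{5}$$

*Moreover,*

$$\Big(v-\frac2{x+2}\Big)^+\le P_1(x,v)\le\frac{(x+2)(1-e^{-x})}{x}\Big(v-\frac2{x+2}\Big)^+\le2\Big(v-\frac2{x+2}\Big)^+.\tag{6}$$

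*In the original units, the worst-case safety probability is positive if and only if*

$$h(\xi)>s^2\Big(\frac1{\mathcal Ah(\xi)}-\frac1c\Big).$$

*Proof.* Let $F(x,v)$ denote the right side of (5).

*Step 1: properties of $F$.* Taking $p=1$ and $p\to0$ gives the lower bound in (6) for $F$. Replacing $G$ by the majorant in Lemma III.3(iii) and maximizing over $p$ gives the first upper bound. The last inequality holds because $2x-(x+2)(1-e^{-x})$ vanishes at $0$ and has derivative $1-(x+1)e^{-x}\ge0$.

The function $F$ is $1$-Lipschitz in $x$ and convex in $v$, so it is continuous. Also $0\le F\le1-e^{-x}$. Since $G$ is concave in $p$,

$$F(x,V(x,p))=G(x,p)-p\,(1-V(x,p)).\tag{7}$$

*Step 2: $P_1\ge F$.* Take an admissible loop and any $p_0>0$. Solve, path by path,

$$\dot p_t=-w(x_t,p_t).$$

The solution is adapted and decreasing. It stays positive because $w\le p/2$ for $p\le1$. Set

$$N_t=G(x_t,p_t)-p_t(1-v_t).$$

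By (2), $w_x=-Vw$ and $G_p=1-V$, the drift of $N$ is

$$vw-\tfrac12|\sigma_0|^2Vw-(v-V)w+p\mu=\big(1-\tfrac12|\sigma_0|^2\big)Vw+p\mu\ge0.\tag{8}$$

Let $\tau'$ be the first time at which $x_t$ or $v_t$ vanishes. Up to $\tau'$ we have $-p_0\le N\le1$. If $\tau'$ is finite, then $N_{\tau'}\le0$, because $G(0,p)=0$ and $G\le p$. Thus $N_0\le\mathbb P[\tau'>t]$. Let $t\to\infty$ and take the supremum over $p_0$.

*Step 3: $P_1\le F$.* Choose $y_0>x$ and $\max\{v,2/(x+2)\}<\nu_0<1$. Since $V(y_0,1)=2/(y_0+2)$, Lemma III.3(i) provides $p_0$ with $V(y_0,p_0)=\nu_0$. On $(0,\infty)^2$ consider

$$dy=V(y,p)\,dt+\sqrt2\,dW^1,\qquad dp=-w(y,p)\,dt.$$

Its lifetime $\zeta$ is the time at which $y$ reaches $0$. By Lemma III.3(ii), the process $\nu=V(y,p)$ satisfies $d\nu=\sqrt2\,V_x\,dW^1$. So Lemma III.4 applies with $\rho=1$.

For the pair $(y,\nu)$, the drift (8) vanishes, and $N=F(y,\nu)$ by (7). Hence $F(y_t,\nu_t)$ is a bounded martingale, and it tends to $0$ at $\zeta$ when $\zeta$ is finite. By Step 1,

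$$F(y_0,\nu_0)=\mathbb E[F(y_T,\nu_T);T<\zeta]\ge\mathbb E\Big[\nu_T-\frac2{y_T+2};\,T<\zeta\Big].$$

Letting $T\to\infty$ and using both parts of Lemma III.4 gives $P_1(x,v)\le F(y_0,\nu_0)$. Now let $y_0\downarrow x$ and $\nu_0\downarrow\max\{v,2/(x+2)\}$. The limit is $F(x,v)$, since $F$ is continuous and vanishes for $v\le2/(x+2)$. ∎

**Remark III.6.** Differentiating (3) gives $w_p=(\log w)_{xx}$. This is the Ricci flow, in time $p$, of the metric $w\,(dx^2+d\varphi^2)$ on a half-cylinder. The function $G$ is the area per unit angle between the boundary and height $x$.

For $p\le1$ the metric is a hyperbolic cusp, and Step 3 reduces to the Bessel process of Section III-B. For $p>1$, Lemma III.3(i) and (4) give $(p-1)(1-V)\le2/(x+2)$. So $w$ decays exponentially, and the end of the cusp lies at finite distance, as in [13]. The certificate $N_t$ runs this flow backward along each trajectory.

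### E. The Best Product Bound

For $0\le\rho<1$, let

$$q_\rho(z)=\begin{cases}\big[(z/2)^2e^{2-z}\big]^{1/(1-\rho^2)},&0<z<2,\\ 1,&z\ge2,\end{cases}$$

and let $q_1=\mathbf 1_{[2,\infty)}$. Define

$$\psi_\rho(z)=\frac{\int_0^z\lambda^{-2}q_\rho(\lambda)\,d\lambda}{\int_0^\infty\lambda^{-2}q_\rho(\lambda)\,d\lambda}.\tag{9}$$

Thus $\psi_1(z)=(1-2/z)^+$, while $\psi_\rho(z)>0$ for all $z>0$ when $\rho<1$.

**Theorem III.7.** *For $\rho\in[0,1]$, every $\rho$-admissible closed loop with $0<b_1(\xi)<c$ satisfies*

$$\mathbb P[\tau=\infty]\ge\frac{b_1(\xi)}c\;\psi_\rho\Big(\frac{2b_0(\xi)b_1(\xi)}{s^2}\Big).$$

*The function $\psi_\rho$ cannot be increased at any $z>0$, because $P_\rho(z/v,v)/v\to\psi_\rho(z)$ as $v\downarrow0$.*

*Proof.* Assume first that $\rho<1$. For $\varphi\in C^2(0,\infty)$, put $q=z^2\varphi'$. By Itô's formula and (2), the drift of $v\varphi(xv)$ in the region $x,v>0$ is

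$$(z\varphi)'\mu+\frac v{x^2}\Big[\Big(1-\frac{|\sigma_0|^2}z\Big)q+\frac12\Big|\sigma_0+\frac xv\sigma_1\Big|^2q'\Big].\tag{10}$$

*Lower bound.* Take $\varphi=\psi_\rho$. It is $C^2$ and satisfies $(1-\rho^2)q'=(2/z-1)^+q$. The correlation condition gives $|\sigma_0+(x/v)\sigma_1|^2\ge(1-\rho^2)|\sigma_0|^2$. The bracket in (10) is therefore at least $(1-\frac12|\sigma_0|^2)q\ge0$, and also $(z\varphi)'\mu\ge0$.

So $v\psi_\rho(xv)$ is a $[0,1]$-valued submartingale until $x$ or $v$ vanishes, and it is zero at that time. The bound follows as in Theorem III.2.

*Sharpness.* Take $0\le\gamma\in C_c^\infty(0,\infty)$ and a smooth $\chi(\nu)\in[0,1]$ that equals $1$ for $\nu\le1/2$ and $0$ for $\nu\ge3/4$. With $\nu_0<1/2$, consider

$$dy=\nu\,dt+\sqrt2\,dW^1,\qquad d\nu=\sqrt2\,\chi(\nu)\,\gamma(y\nu)\,\frac\nu y\,\big(-\rho\,dW^1+\sqrt{1-\rho^2}\,dW^2\big).$$

The volatility of $\nu$ is $O(\nu^2)$ and vanishes for $\nu\ge3/4$, so $\nu$ stays in $(0,3/4]$. Hence Lemma III.4 applies.

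Let $S$ be the first time at which $\nu=1/2$. Before $S\wedge\zeta$, formula (10) becomes

$$\frac\nu{y^2}\big[(1-2/z)\,q+\kappa\,q'\big],\qquad\kappa(z)=1-\rho^2+(\gamma(z)-\rho)^2,\quad z=y\nu.\tag{11}$$

We use (11) twice. First, put

$$q^\gamma(z)=\exp\Big(-\int_2^z\frac{1-2/\lambda}{\kappa(\lambda)}\,d\lambda\Big),$$

and define $\psi^\gamma$ from $q^\gamma$ as in (9). Near $0$ and near $\infty$, the function $q^\gamma$ is a multiple of $z^2e^{-z}$. So $\psi^\gamma$ is well defined and $z(1-\psi^\gamma(z))$ is bounded, which gives $\nu(1-\psi^\gamma(y\nu))\le C/(y+2)$. By (11), $\nu\psi^\gamma(y\nu)$ is a martingale until $S\wedge\zeta$. Therefore

$$\mathbb E[\nu_T;T<\zeta]\le\nu_0\psi^\gamma(y_0\nu_0)+\mathbb P[S<\zeta]+C\,\mathbb E[(y_T+2)^{-1};T<\zeta].\tag{12}$$

Second, let $\tilde q$ solve $\kappa\tilde q'+(1-2/z)\tilde q=\gamma^2$ with $\tilde q=0$ near $0$. It is a multiple of $z^2e^{-z}$ near $\infty$, so $\tilde\varphi(z)=\int_0^z\lambda^{-2}\tilde q\,d\lambda$ satisfies $|\tilde\varphi|\le C'$ for some constant $C'$. Before $S\wedge\zeta$, the drift of $\nu\log(\nu/\nu_0)$ is $\gamma^2\nu/y^2$. By (11),

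$$\nu\log(\nu/\nu_0)-\nu\tilde\varphi(y\nu)$$

is a bounded martingale until $S\wedge\zeta$. Consequently $\mathbb E[\nu\log(\nu/\nu_0)]\le2C'\nu_0$ at every time $t\wedge S\wedge\zeta$. Since $\nu\log(\nu/\nu_0)\ge-\nu_0$, we obtain

$$\mathbb P[S<\zeta]\le\frac{(4C'+2)\,\nu_0}{\log(1/(2\nu_0))}.$$

Insert this in (12), let $T\to\infty$, apply Lemma III.4, and let $(y_0,\nu_0)\downarrow(z/v,v)$. The constant $C'$ depends only on $\gamma$ and $\rho$, so

$$\limsup_{v\downarrow0}\frac{P_\rho(z/v,v)}v\le\psi^\gamma(z).$$

Choose $\gamma_n$ with $0\le\gamma_n\le\rho$ and $\gamma_n\to\rho$ on $(0,2)$, and with $\gamma_n\to\infty$ pointwise on $(2,\infty)$. Then $q^{\gamma_n}\to q_\rho$ and $q^{\gamma_n}\le q_0$. Dominated convergence gives $\psi^{\gamma_n}\to\psi_\rho$, which proves sharpness.

For $\rho=1$, the lower bound follows from (6). Sharpness follows from $P_1\le P_\rho$ and $\psi_\rho\to\psi_1$ as $\rho\uparrow1$. ∎

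**Corollary III.8 (Nonnegative correlation).** *For $x>0$ and $0<v<1$,*

$$\frac{v\,(1-e^{-xv})}{1+e^{-2}}\le P_0(x,v)\le v\,(1-e^{-xv}),$$

*and the constant $1/(1+e^{-2})\approx0.88$ is optimal.*

*Proof.* We have $z^{-2}q_0(z)\ge e^{2-z}/4$, with equality for $z\le2$. The denominator in (9) is $(e^2+1)/4$. Hence $\psi_0(z)\ge(1-e^{-z})/(1+e^{-2})$, with equality for $z\le2$. Theorem III.7 gives the lower bound and its optimality.

For the upper bound, apply Lemma III.4(a) with constant $\nu$, for which $\mathbb P[\zeta=\infty]=1-e^{-y_0\nu_0}$. ∎

**Remark III.9.** The lower bounds in Theorems III.5 and III.7 were proved for the event that both $b_0$ and $b_1$ stay positive. They extend to any $r$ when $s_0=\dots=s_{r-3}=0$ and $b_0(\xi),\dots,b_{r-1}(\xi)>0$. Indeed, apply the same arguments to $(b_{r-2},b_{r-1})$. The earlier functions in the chain increase while $b_{r-2}>0$.

## IV. EXAMPLES

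We evaluate the bounds on two models based on those of [14]. All numbers come from the formulas above.

### A. Example 1

A vehicle with speed $x_1>0$ follows a leader with constant speed $c$ at a gap $x_3$. Suppose that its actuation and speed noise are proportional to its speed:

$$dx_1=x_1(u\,dt+\varsigma\,dW'),\qquad dx_3=(c-x_1)\,dt+s\,dW.$$

The Brownian motions $W$ and $W'$ may be correlated. For $h=x_3$ we have $b_1=c-x_1<c$ and $\mathcal A^2h=-x_1u$. Every bounded input $u\le0$ is thus admissible.

Take $c=s=2$ and $x_1(0)=0.4$, so that $v=0.8$ and $x$ equals the initial gap. The table encloses the worst-case values, using (6), Theorem III.7 and Corollary III.8. The left endpoints are guarantees for this vehicle for every $\varsigma$. The second row applies, in particular, when $W$ and $W'$ are independent.

| Initial gap | 0.5 | 2 | 8 | 18 |
|---|---|---|---|---|
| $P_1$ | 0 | [0.30, 0.52] | [0.60, 0.75] | [0.70, 0.78] |
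| $P_0$ | [0.23, 0.27] | [0.56, 0.64] | [0.74, 0.80] | [0.77, 0.80] |

### B. Example 2

When exit is certain, the same certificate shows that the constraint cannot always be maintained. The differential drive robot of [14] moves at speed $2$ with heading $\theta$, is steered through $\dot\theta=u$, and has $h=9-x_1^2-x_2^2$. With independent position noises of intensity $0.2$, on the safe disc we have

$$b_1=-4(x_1\cos\theta+x_2\sin\theta)-0.08\le12,\qquad|\sigma_0|\le1.2.$$

The position has bounded drift and nondegenerate noise, so $\tau<\infty$ almost surely.

For any bounded steering input, let $\tau_*$ be the infimum of the times $t$ such that $\mathcal A^2h<0$ on a subset of $[0,t]$ of positive measure. Stopping the proof of Theorem III.2 at $\tau_*$ gives $\mathbb P[\tau_*<\tau]\ge B(\xi)$. For $\xi=(2,0,\pi)$ and $a_0=0.12$, we get $B(\xi)>0.63$. With at least this probability, the controller must violate the SCBF constraint while the robot is still inside the disc.

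## V. CONCLUSION

We studied the constraint $\mathcal A^rh\ge0$ under an upper bound on $\mathcal A^{r-1}h$ and bounds on the noise at the lower levels. It gives an explicit infinite-horizon bound for every relative degree. For relative degree two we found the exact worst-case safety probability, the threshold below which it vanishes, and the best product bound for each correlation level $\rho$.

Two questions remain open. We do not know the exact worst case for $r\ge3$ with noise at every level. For $\rho<1$, we have determined $P_\rho$ exactly only in the limit of Theorem III.7.
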